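# Negative Steps and the Scalar Limit in Softmax Gradient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

With nonnegative scalar learning rates and biased initial logits, softmax gradient bandits have minimax regret $T^{1-1/K}$ up to logarithms. This paper studies what changes when the learning rate may be negative. The setting has a fixed number $K\ge3$ of arms, IID rewards in $[0,1]$, a known horizon, steps in $[-v,u]$ and baselines in $[-B,B]$. Suppose $uB$ exceeds a constant $a_K=O(K^2\log K)$. Then, on the same biased starts and for every $0\le v\le u$, the minimax regret is
$$\sqrt T+\min\{T^{1-1/K},\,1/v\}$$
up to logarithmic factors. For fixed $v>0$, an explicit rule attains $O(\sqrt{T\log T})$ from every start without reweighting coordinates. The amplitude condition cannot simply be dropped. If $u(1+B)\le1.59$, $K\ge8$ and the start is not uniform, the minimax regret is at least $T^{1-6/(K-1)-o(1)}$, whatever the signs of the steps.

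## 1 Introduction

A gradient bandit that has favored the wrong arm could try to undo its own updates. The lower bound of Anonymous (2027), cited below as SLGR, excludes this by assumption. It covers all bounded history-dependent learning rates and baselines, provided the learning rate is nonnegative. SLGR then recovers square-root regret by giving each coordinate its own weight. Is that change of geometry needed, or does a change of sign suffice?

Reversal alone does not look promising, because a small negative step retraces the mean dynamics and restores the original bias. A large step, however, has a second-order effect that can shrink the leading arm's advantage. Negative steps can return the policy to states where that effect is strong, so it can be used repeatedly. The results below quantify both resources for fixed $K\ge3$.

**Scalar recovery.** If $uB\ge a_K$ and steps down to $-v$ are allowed, a horizon-aware scalar rule has regret $O(\sqrt{T\log T}+v^{-1}\log^2T)$ from every start (Theorem 3). Negative steps of size $T^{-1/2}$ are therefore enough to remove the polynomial separation between scalar and diagonal updates.

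**The cost of limited reversal.** From a non-uniform start, every rule has worst-case regret at least $\min\{T^{1-1/K},1/v\}$ up to logarithms (Theorem 1). For $uB\ge a_K$, this determines the minimax rate at every $v$ on the starts considered by SLGR (Corollary 4).

**The cost of limited amplitude.** If the update coefficient is bounded by a constant below $a_*=1.5936\ldots$, then for $K\ge8$ and non-uniform starts the regret exponent is at least $1-6/(K-1)$ (Theorem 2). This holds even for arbitrary history-dependent transformations of the reward. For $K\ge14$ the exponent thus depends on the constant caps $u$ and $B$, which have no effect on it in SLGR's class.

### Related work and the missing sign

**Nonnegative steps.** Baudry et al. (2025), Lattimore (2026b) and Jia & Ouyang (2026) bound the regret of specified positive learning rates. Lattimore (2026a) shows in a diffusion model how inferior arms make the policy commit to the wrong near-optimal arm. SLGR proves the class-wide bound and is the closest work. Theorem 1 adapts its killed product potential and its auxiliary reward law, and claims no new exponent at $v=0$. Moments of $e^{-\theta_i}$ appear in Lattimore's papers, in Jia & Ouyang and in SLGR, whose Appendix E also linearizes a drift with such a transform. The new ingredients here are the reset procedure of Theorem 3 and the spreading potential of Theorem 2.

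**Negative steps elsewhere.** Shugart & Altschuler (2025) make gradient descent-ascent converge using negative steps, also through a gain that survives when forward and backward moves nearly cancel. Shea & Schmidt (2024) study negative steps in second-order methods. Neither concerns bandit regret. The outer loop of Algorithm 1 is standard phased elimination (Even-Dar et al., 2006; Auer & Ortner, 2010).

## 2 Preliminaries and problem formulation

**Interaction and regret.** Each of $K\ge3$ arms has an independent IID reward stream in $[0,1]$. The mean vector is $\mu$, the best arm is unique, and the gaps are $\Delta_i$. The logits start at $\vartheta\in\mathbb R^K$. In round $t$ the learner draws $I_t\sim p_t=\operatorname{softmax}(\theta_t)$ and observes a reward $Y_t$. Put
$$r_t=\sum_i\Delta_ip_{i,t},\qquad R_T=\mathbb E\sum_{t\le T}r_t,\qquad L=1+\log T .$$

**The signed scalar class.** Fix $u>0$ and $B\ge1$, and let $0\le v\le u$. The update is
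$$\theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{I_t}-p_t),\qquad -v\le\eta_t\le u,\quad |b_t|\le B. \tag{1}$$
The controls are chosen before the action. They may depend on the past, on $T$ and on internal randomness, but not on the instance. Let $\mathcal M_v(T;\vartheta)$ be the infimum over such rules of the worst-case regret. SLGR's class is the case $v=0$, and its biased starts are
$$\mathcal N=\{\vartheta:\|\vartheta-(0,1,0,\dots,0)\|_\infty\le1/8\}.$$
A start is *non-uniform* if two of its coordinates differ.

**Reciprocal coordinates.** The update conserves $\sum_i\theta_i$, so we normalize this sum to zero. Put $x_i=e^{-\theta_i}$ and $Z=\sum_i1/x_i$. With the Euclidean norm,
$$\prod_ix_i=1,\qquad \min_ix_i\le1,\qquad p_ix_i=1/Z,\qquad K\le Z\le K\|x\|^{K-1}. \tag{2}$$
The *leader* is the arm with the smallest $x_i$. Writing $f=\eta(Y-b)$, one round gives
$$x_i'=x_i\exp\{-f(\mathbf 1\{I=i\}-p_i)\}. \tag{3}$$

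**Conventions.** One-step formulas omit the time index, and $\mathbb E_t$ conditions on the history before the action. Constants $c,C$ may depend on $K$, $\vartheta$ and the fixed caps, but never on $v$, $T$, the rule or the instance. We set $1/0=\infty$.

Table 1: Minimax regret for fixed $K$, with subpolynomial factors suppressed.

| Result | Reversal | Amplitude | Start | Regret |
|---|---|---|---|---|
| SLGR | $v=0$ | any | $\mathcal N$ | $T^{1-1/K}$ |
| Theorem 1 | any | any | non-uniform | at least $\min\{T^{1-1/K},1/v\}$ |
| Theorem 2, $K\ge8$ | any | $u(1+B)<a_*$ | non-uniform | at least $T^{1-6/(K-1)}$ |
| Theorem 3 | $v>0$ | $uB\ge a_K$ | any | at most $\sqrt T+1/v$ |

## 3 Why reversal alone does not remove the limit

**Small steps preserve a lead.** Let $J=p^\top\mu$. For small $\eta$ of either sign, (3) gives
$$\mathbb E_t\Delta x=-\frac\eta Z(\mu-J\mathbf 1)+O(\eta^2/Z).$$
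To first order, $x$ moves only along $\mathbf 1$ and $\mu$. In particular, $x_1-x_2$ is conserved when arms 1 and 2 have the same mean.

**Amplitude sets the sign of the correction.** For a constant coefficient $f>0$, the exact drift is $\mathbb E_t\Delta x_i=\varphi(p_i)/Z$, where
$$\varphi(p)=\frac{e^{fp}-1}{p}+(e^{-f}-1)e^{fp},\qquad \varphi'(0)=\frac{f^2}2-f(1-e^{-f}).$$
Let $a_*=1.5936\ldots$ be the positive root of $a=2(1-e^{-a})$. For $f<a_*$ the function $\varphi$ decreases, so noise enlarges an existing lead. At $a_*$ the derivative $\varphi'(0)$ changes sign.

**The class-level results.** The first bound holds at every amplitude.

**Theorem 1 (Limited reversal; Appendix A).** *Fix $K\ge3$, $u$, $B$ and a non-uniform $\vartheta$. There are $C$ and $T_0$ such that, for all $T\ge T_0$ and $v\in[0,u]$,*
$$\mathcal M_v(T;\vartheta)\ge L^{-C}\min\{T^{1-1/K},1/v\}.$$

The second bound allows either sign freely and covers a larger class.

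**Theorem 2 (Limited amplitude; Appendix B).** *Fix $K\ge8$, $a<a_*$ and a non-uniform $\vartheta$. Consider updates $\theta_{t+1}=\theta_t+f_t(Y_t)(e_{I_t}-p_t)$, where the function $f_t:[0,1]\to[-a,a]$ is chosen before the action. For all sufficiently large $T$, there is one Bernoulli instance on which every such rule has*
$$R_T\ge T^{1-6/(K-1)}\exp(-3L^{7/8}).$$
*In particular, this bounds $\mathcal M_v(T;\vartheta)$ from below whenever $u(1+B)<a_*$.*

**Proof idea: pay for each way of escaping.** In Theorem 1, a negative step lowers the survival potential by at most $O(Lv)$ times the current regret. A rule must therefore spend regret of about $1/v$ before reversal matters.

In Theorem 2, the best arm's deficit is almost a submartingale, so only noise can erase it. The same noise spreads apart a group of $K-3$ equal arms. After a total noise of about $T^{3/(K-1)}$, the product constraint in (2) forces $Z$ to be so large that little further movement is possible. The deficit survives that much noise with probability about $T^{-3/(K-1)}$.

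## 4 Recovering the square-root exponent by kicks and reversals

The rule uses two kinds of update. A *glide* is a small step of either sign with baseline zero. A *kick* has $\eta=a_K/B$ and $b=-B$, so its coefficient lies in $[a_K,2a_K]$. Appendix C builds two procedures from them. *Placement* makes a chosen arm the leader in a bounded state. An *excursion* glides forward until the inferior arms are rare, pauses to collect samples, and glides back.

Let $P=\mathrm{Id}-\mathbf 1\mathbf 1^\top/K$, $\varepsilon_\ell=2^{-\ell}$ and $n_\ell=\lceil2L/\varepsilon_\ell^2\rceil$. Let $\hat\mu_i^\ell$ be the average of the first $n_\ell$ rewards of arm $i$. The constant $\Lambda$ depends only on $K$.

> **Algorithm 1: Signed scalar elimination.**
> 1. For $\ell=1,2,\dots$, keep $\eta=0$ until every arm has $n_\ell$ pulls. Stop at the first $\ell=\ell_0$ with $\|P\hat\mu^\ell\|\ge2\Lambda\varepsilon_\ell$. Store $\hat\mu=\hat\mu^{\ell_0}$ and declare all arms active.
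> 2. For $\ell=\ell_0+1,\ell_0+2,\dots$:
>    - Discard each active arm whose estimate $\hat\mu_i^{\ell-1}$ is more than $2\varepsilon_{\ell-1}$ below the largest active estimate.
>    - For each remaining arm $i$, place $i$ and run an excursion with parameters $(i,\varepsilon_\ell,n_\ell)$.

**Theorem 3 (Scalar recovery; Appendix C).** *For each $K\ge3$ there is $a_K=O(K^2\log K)$ with the following property. If $uB\ge a_K$ and $0<v\le u$, then Algorithm 1 obeys (1) and, from every $\vartheta$, on every instance and for every $T\ge2$,*
$$R_T\le C\big(\sqrt{TL}+L^2/v\big).$$
*The constant $C$ depends only on $K$ and $\vartheta$.*

**Corollary 4 (Minimax rate).** *Fix $K\ge3$, $uB\ge a_K$ and $\vartheta\in\mathcal N$. There is $C$ such that, for all large $T$ and all $v\in[0,u]$,*
$$L^{-C}\le\frac{\mathcal M_v(T;\vartheta)}{\sqrt T+\min\{T^{1-1/K},1/v\}}\le L^C .$$

*Proof.* Theorem A.5 of SLGR gives a nonnegative-step rule with $R_T\le CT^{1-1/K}$ on $\mathcal N$. Its Lemma A.2, a version of the bound of Auer et al. (2002), gives every bandit rule worst-case regret at least $\min\{T,\sqrt{KT}\}/32$. Combine these with Theorems 1 and 3. ∎

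For $v=\min\{u,T^{-\lambda}\}$ with $\lambda\ge0$, the minimax exponent is therefore $\max\{1/2,\min\{\lambda,1-1/K\}\}$.

**Proof idea: reset, then use commitment deliberately.** Glides nearly conserve the component of $x$ orthogonal to $\mathbf 1$ and $\mu$. They can also reach a state where the leader has probability at most $0.9$ and a very negative entry in that component. If a kick then misses the leader, the leader's $x_i$ grows by an amount exponential in $a_K/K$. This outweighs all other changes, so the conserved component shrinks in mean. Repeating the cycle resets the logits to a bounded set. From there any near-optimal arm can be made the leader, and forward glides keep it ahead. The commitment behind the lower bound now serves to select an arm.

## 5 Discussion and conclusion

When $uB\ge a_K$, the exponent $1-1/K$ persists for reversals up to size $T^{-(1-1/K)}$, and it falls to $1/2$ at size $T^{-1/2}$. When $u(1+B)<a_*$, the exponent on $\mathcal N$ lies between $1-6/(K-1)$ and $1-1/K$. In that regime the separation from diagonal updates holds for $K\ge14$ with no assumption on signs.

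**Scope and next questions.** Algorithm 1 needs the horizon, whereas SLGR's diagonal rule does not. Its constants grow very quickly with $K$, so it is a construction for a minimax bound and not a practical proposal. Amplitudes between the two conditions remain open. So do the exact small-amplitude exponent and the optimal logarithmic factors. For $K\le13$, Theorem 2 does not exclude square-root regret at small amplitude.

# Supplementary material

New symbols are local to each appendix. In Appendices A and B, $T$ is sufficiently large and the arms are labeled so that $\vartheta_1<\vartheta_2$.

Both lower bounds use the following extension of SLGR's inequality (29). Write $y_-=\max\{-y,0\}$. For $\alpha,\beta>0$ and real $d,e$,
$$(\alpha+d)_+(\beta+e)_+\ge\alpha\beta+\beta d+\alpha e-(de)_- . \tag{4}$$
If $de<0$, at most one new factor is negative, so the left side is at least $(\alpha+d)(\beta+e)$, which equals the right side. If $de\ge0$ and both new factors are positive, expand the product. If $de\ge0$ and, say, $\alpha+d\le0$, then the right side is $\beta(\alpha+d)+\alpha e\le0$.

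## A The lower bound for limited reversal

### A.1 Instance and auxiliary law

Put $m=K-2$ and $a=u(1+B)$. Let $\mathbb P$ be the Bernoulli instance
$$\mu=(\tfrac12+\delta,\tfrac12,\tfrac14,\dots,\tfrac14),\qquad \delta=T^{-1/K}L^{-C_1}.$$
Let $p_*=L^{C_2}\delta^m$. We choose $C_2$ first and then $C_1$.

Under the auxiliary law $\mathbb Q$, arm 1 has mean $\frac12+\delta_t$ in round $t$, where $\delta_t=\delta\,\mathbf 1\{p_{1,t}>p_*\}$. Everything else is unchanged, and $r_t$ always uses the gaps of $\mathbb P$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le4Tp_*\delta^2=4L^{C_2-KC_1}\le L^{-10} \tag{5}$$
for $C_1$ large.

Under $\mathbb Q$ we have $\mathbb E_t|\Delta\theta_i|\le2ap_i$, so $\mathbb E_t\Delta x_i\le2ae^a/Z\le C$. Thus $x_{i,t}+C(T-t)$ is a nonnegative supermartingale. Outside an event of probability $CT^{-2}$, every $x_i$ stays below $T^3$. Since the logits sum to zero, it follows that $\|\theta_t\|_\infty\le3KL$ for all $t\le T$. Call a violation of this bound an *overflow*.

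### A.2 The drift of the product

Put $X=\theta_2-\theta_1$, $V^\rho=\theta_1-\rho\theta_2$ and $z=\sum_{j\ge3}p_j$.

**Lemma A.1.** *Let $\rho(1-\rho)\ge1/(2L)$ and $y\in\mathbb R$, and define*
$$W=(X-2\log(1/\rho))_+\,(y-V^\rho)_+ .$$
*Suppose both factors lie in $(0,C_0L]$ and $\theta_1\le C_0\log L$. If $C_2$ is large in terms of $C_0$ and $K$, then under $\mathbb Q$,*
$$\mathbb E_t\Delta W\ge-4C_0Lv\,r_t .$$

*Proof.* Positivity of the first factor gives $p_1<\rho^2p_2$. The increments of $X$ and $-V^\rho$ are $f$ times the following pairs:

- $(-1-p_2+p_1,\ -1+p_1-\rho p_2)$ if $I=1$;
- $(1-p_2+p_1,\ \rho(1-p_2)+p_1)$ if $I=2$;
- $(p_1-p_2,\ p_1-\rho p_2)$ otherwise.

The two entries always have the same sign, so the last term of (4) vanishes. The mean increments are $\eta g_X$ and $\eta g_V$, where
$$g_X=(p_2-p_1)z/4-\delta_tp_1(1+p_2-p_1),\qquad g_V=(\rho p_2-p_1)z/4-\delta_tp_1(1-p_1+\rho p_2).$$
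Both have absolute value at most $2r_t$, because $r_t\ge\delta p_2+z/4$. It remains to show that both are nonnegative, since (4) and $\eta\ge-v$ then give the claim.

Both are at least $p_2z/(8L)-2\delta_tp_1$. This is nonnegative if $\delta_t=0$ or $z\ge1/3$. Otherwise $p_1>p_*$ and $p_2>1/3$. The logits of arms $3,\dots,K$ have average $-(2\theta_1+X)/m$, and $e^{-X}\ge p_1$. Therefore
$$z/p_1\ge e^{-(K\theta_1+X)/m}\ge L^{-KC_0/m}p_*^{1/m}\ge48L\delta$$
for $C_2$ large, which suffices. ∎

### A.3 Two stages and transfer

Let $X_0>0$ be the initial value of $X$. Put $R_0=\min\{\delta T/2,\ c_0/(vL)\}$, with $c_0$ small. Declare *success* at the first round $t$ with $\sum_{s\le t}r_s\ge R_0$.

Stage 1 uses $\rho=e^{-X_0/4}$. At the first round with $X\ge2\log L+1$, the analysis switches to stage 2, which uses $\rho=1/L$. In each stage, $y$ is the value of $V^\rho$ at the start of that stage plus one. So $W$ starts at $X_0/2$ in stage 1 and at a value of at least 1 in stage 2. In each round we test, in order, for $W=0$, overflow, success and the switch. Each of the first three ends the analysis.

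The hypotheses of Lemma A.1 hold with a $C_0$ independent of $C_1$ and $C_2$. In stage 1, including the switch round, we have $(1-\rho)\theta_1=V^\rho+\rho X\le C\log L$. In stage 2, we have $\theta_1<y+\theta_2/L\le C\log L$. Without overflow, both factors are $O(L)$.

While $W>0$ we have $p_1<1/2$, so $r_t\ge\delta/2$. Hence the analysis ends by round $T$. The updates made before success have total $r_t$ less than $R_0$. For small $c_0$, optional stopping shows that each stage loses at most half the initial value of $W$ in expectation.

At the end of a stage, $W\le CL^2$. Each stage therefore ends with $W>0$ with conditional probability at least $c/L^2$. Subtracting the overflow probability gives $\mathbb Q(\text{success})\ge cL^{-4}$. By (5) and Pinsker's inequality, the same holds under $\mathbb P$ with a smaller $c$. Thus $R_T\ge cL^{-4}R_0$, which proves Theorem 1. ∎

## B The lower bound for limited amplitude

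### B.1 Instance and one-step estimates

Let $G=\{3,\dots,K-1\}$ and define
$$\zeta=T^{3/(K-1)},\qquad M=\zeta e^{L^{7/8}},\qquad N=L^2M,\qquad \Lambda=L^{3/4},\qquad \delta=\frac1{NL}.$$
The rewards are Bernoulli with means
$$\mu_1=\tfrac12+\delta,\qquad \mu_2=\tfrac12,\qquad \mu_j=\tfrac12-\beta\ \ (j\in G),\qquad \mu_K=\tfrac12-2\beta .$$
Here $\beta>0$ is a small constant depending on $a$. In each round put
$$\sigma^2=\tfrac12\big(f_t(0)^2+f_t(1)^2\big),\qquad \omega=\sigma^2/Z .$$
By (3), one round changes each $x_i$ by a factor between $1/5$ and $5$. Moreover,
$$|\Delta x_I|\le C\sigma x_I,\qquad |\Delta x_i|\le C\sigma/Z\le C\sigma x_i\ \ (i\ne I),\qquad \mathbb E_t(\Delta x_i)^2\le Cx_i\omega . \tag{6}$$

**Lemma B.1.** *In each round there are functions $\chi_i$ on $[0,1]$ with $\chi_i(0)=0$ and $c\sigma^2\le\chi_i'\le C\sigma^2$ such that*
$$\mathbb E_t[w^\top\Delta x]=-Z^{-1}\sum_iw_i\chi_i(p_i)\qquad\text{for all }w\perp\mathbf 1,\mu .$$
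*The functions coincide for $i\in G$, and $|\chi_1-\chi_2|\le C\delta\sigma^2$.*

*Proof.* Let $\mathrm E_i$ and $\bar{\mathrm E}$ average $f=f_t(Y)$ over Bernoulli laws with means $\mu_i$ and $J$, respectively. Equation (3) gives $\mathbb E_t\Delta x_i=\varphi_i(p_i)/Z$, where
$$\varphi_i(p)=\bar{\mathrm E}\,\frac{e^{fp}-1}{p}+\mathrm E_i\big[(e^{-f}-1)e^{fp}\big].$$
The value $\varphi_i(0)$ is affine in $\mu_i$, so $w$ annihilates it. Set $\chi_i=\varphi_i(0)-\varphi_i$. Then $\chi_i'=\mathrm E_ig_1-\bar{\mathrm E}g_2$, where
$$g_1=f(1-e^{-f})e^{fp},\qquad g_2=f^2\int_0^1se^{fps}\,ds .$$
If $f>0$, then $g_2\le f^2e^{fp}/2$. If $f<0$, then $g_2\le f^2/2$ and $g_1\ge|f|(1-e^{-|f|})$. In both cases
$$\frac{g_2}{g_1}\le\frac{|f|}{2(1-e^{-|f|})}\le\frac a{2(1-e^{-a})}<1 .$$
Also $cf^2\le g_1\le Cf^2$. All the Bernoulli probabilities lie within $2\beta$ of $1/2$, so the bounds on $\chi_i'$ follow for small $\beta$. The last two assertions follow because $\chi_i'$ depends on $i$ only through $\mathrm E_ig_1$. ∎

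### B.2 Noise spreads the equal arms

Let $\psi$ be continuous and zero on $(-\infty,0]$, with right derivative
$$\psi'(h)=\begin{cases}\Lambda\big(1+L^{-1}\log(1+T^3h)\big),&0\le h\le10\zeta,\\[2pt] \psi'(10\zeta)\,\dfrac{\log(M/h)}{\log(M/(10\zeta))},&10\zeta\le h\le M,\\[2pt] 0,&h\ge M.\end{cases}$$
It has the following properties.

- We have $0\le\psi'\le C\Lambda$ and $0\le\psi\le C\Lambda M$.
- It is convex on $(-\infty,10\zeta]$, and its slope jumps by $\Lambda$ at zero.
- On $(0,10\zeta)$, $\psi''(h)=\Lambda/[L(h+T^{-3})]$.
- Beyond $10\zeta$, $\psi''(h)\ge-CL^{-1/8}/h$.

Write $x_G=\min_{j\in G}x_j$ and define
$$U=x_G-\tfrac12(x_2+x_K)+\sum_{j\in G}\psi(x_j-x_G).$$
Call a round *cold* if $x_G\le T^{-2}$, or if the second smallest $x_j$ with $j\in G$ is at least $\zeta$.

**Lemma B.2.** *Suppose $p_1\le p_2$ and $x_G<\zeta$. Then $\mathbb E_t\Delta U\ge-C\omega$. If the round is not cold, then $\mathbb E_t\Delta U\ge c\,\omega$.*

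*Proof.* Let $\ell\in G$ attain $x_G$. For $j\in G\setminus\{\ell\}$ put $d_j=x_j-x_\ell$ and $y_j=\Delta x_j-\Delta x_\ell$. Since $0\le x_\ell'-x_G'<5\zeta$, we have $x_G'+\psi(x_\ell'-x_G')\ge x_\ell'$. Monotonicity of $\psi$ then gives
$$\Delta U\ge\Delta x_\ell-\tfrac12(\Delta x_2+\Delta x_K)+\sum_{j\in G\setminus\{\ell\}}\big[\psi'(d_j)y_j+\mathcal R_j\big],$$
where $\mathcal R_j=\psi(d_j+y_j)-\psi(d_j)-\psi'(d_j)y_j$. Lemma B.1 yields
$$\mathbb E_t\big[\Delta x_\ell-\tfrac12(\Delta x_2+\Delta x_K)\big]\ge[c(p_2+p_K)-Cp_\ell]\,\omega,\qquad \mathbb E_ty_j\ge c(p_\ell-p_j)\,\omega\ge0 .$$

Every point $h>10\zeta$ between $d_j$ and $d_j+y_j$ satisfies $h\ge x_j/10$. This is immediate if $x_j\le100\zeta$. Otherwise both endpoints are at least $x_j/5-5\zeta$. Hence $\mathcal R_j\ge-CL^{-1/8}y_j^2/x_j$, and (6) gives $\mathbb E_t\mathcal R_j\ge-CL^{-1/8}\omega$. This proves the first claim.

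Now suppose the round is not cold, and let $j$ be the runner-up in $G$. Both $d_j$ and $d_j+y_j$ are below $5\zeta$, so $\mathcal R_j\ge0$. We show that the term for $j$ has mean at least $cL^{1/4}p_\ell\,\omega$.

*Case 1: $d_j\ge L^{-1/2}x_\ell$.* Then $p_\ell-p_j\ge L^{-1/2}p_\ell/2$ and $\psi'(d_j)\ge\Lambda$. The linear term gives the bound.

*Case 2: $d_j<L^{-1/2}x_\ell$.* Then $p_j\ge p_\ell/2$, and both probabilities are at most $2/3$. Choose a reward value with $|f|\ge\sigma$. Consider the outcome with this reward and with action $j$ if $f>0$, or action $\ell$ if $f<0$. It has probability at least $cp_\ell$, and on it $y_j\le-c\sigma x_\ell$.

If $|y_j|\ge2d_j$ on this outcome, the jump in slope at zero gives $\mathcal R_j\ge\Lambda|y_j|/2$. Otherwise $[d_j-|y_j|/2,\,d_j]\subset[0,d_j]$. The curvature there is at least $L^{1/4}/(2x_\ell)$, because $x_\ell>T^{-2}$. In both situations $\mathcal R_j\ge cL^{1/4}\sigma^2x_\ell$. Since $p_\ell x_\ell=1/Z$, we get $\mathbb E_t\mathcal R_j\ge cL^{1/4}\omega$.

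Adding the terms gives
$$\mathbb E_t\Delta U\ge\big[c(p_2+p_K)+(cL^{1/4}-C)p_\ell-CL^{-1/8}\big]\omega .$$
One of the arms $2,K,\ell$ has probability at least $1/K$, which proves the second claim. ∎

### B.3 Survival of the deficit

Let $g>0$ be the initial value of $x_1-x_2$, and put $\delta'=\delta/(2\beta)$. Define
$$D=x_1-x_2+\delta'(x_K-x_2)-g/2,\qquad F_t=N+U(x_t)+C_*\sum_{s<t,\ s\text{ cold}}\omega_s .$$
The constant $C_*$ is chosen so that Lemma B.2 gives $\mathbb E_t\Delta F\ge c\,\omega$ in cold rounds too.

Let $\tau$ be the first round with $D\le0$, $F\le0$ or $x_G\ge\zeta$, and set $\tau=T$ if there is none by round $T$. Say that the process is *killed* if $D\le0$ or $F\le0$ at $\tau$.

We claim that $F_t\le N+C\Lambda M\le2N$ for $t\le\tau$, and that unless the process is killed at $t$,
$$x_2+x_K\le4N,\qquad x_1-x_2\ge g/4,\qquad x_1\le D+5N. \tag{7}$$
Argue by induction on $t$. In an earlier cold round, either $Z\ge T^2$, or $K-4$ coordinates are at least $\zeta$ while $x_1\ge g/4$. In both cases (2) gives $Z\ge c\zeta^{(K-4)/3}$. The sum over cold rounds is therefore at most $CT\zeta^{-(K-4)/3}=C\zeta$. Since $x_G<5\zeta$, the bound on $F_t$ follows. The same estimate and $F_t>0$ give the first part of (7). The other parts follow from $D>0$ and $\delta'N=O(1/L)$.

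Initially $F\ge N-C$. Optional stopping applied to $F$ gives
$$\mathbb E\sum_{t<\tau}\omega_t\le C\Lambda M. \tag{8}$$

The coefficient vector of $D$ is orthogonal to $\mathbf 1$ and $\mu$. Before $\tau$ we have $p_1\le p_2$, so Lemma B.1 gives $-C\delta\omega\le\mathbb E_t\Delta D\le C\omega$.

Next we bound the cross term in (4). The potential $U$ is $C\Lambda$-Lipschitz in the coordinates of $G$. By (6):

- If $I=1$, then $|\Delta D|\le C\sigma x_1$ and $|\Delta F|\le C\Lambda\sigma/Z$.
- If $I\in G$, then $|\Delta D|\le C\sigma/Z$ and $|\Delta F|\le C\Lambda\sigma x_I$.
- If $I=2$, then $\Delta D=-(1+\delta')\Delta x_2+O(\sigma/Z)$ and $\Delta F=-\Delta x_2/2+O(\Lambda\sigma/Z)$. The main terms have the same sign.
- If $I=K$, then $|\Delta D|\le C\sigma$, since $\delta'x_K\le1$, and $|\Delta F|\le C\Lambda\sigma x_K$.

In every case $(\Delta D\,\Delta F)_-\le C\Lambda\sigma^2x_I$. Since $\mathbb E_tx_I=K/Z$, inequality (4) gives
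$$\mathbb E_t\Delta(D_+F_+)\ge cD\omega-CN\delta\omega-C\Lambda\omega\ge cD\omega-C\Lambda\omega .$$

To obtain a potential that is bounded above, let $q(D)=(D-31N)_+^2$. If $D\le N$, then (7) shows that $q$ is zero both before and after the step. If $D>N$, then $x_1,x_2,x_K\le6D$, so (6) gives
$$\mathbb E_t\Delta q\le2D\,|\mathbb E_t\Delta D|+\mathbb E_t(\Delta D)^2\le CD\omega .$$
For a small constant $\kappa$, the process $H=D_+F_+-\kappa q(D)$ therefore satisfies $\mathbb E_t\Delta H\ge-C\Lambda\omega$ before $\tau$. By (8),
$$\mathbb EH_\tau\ge(g/3)(N-C)-C\Lambda^2M\ge gN/4 .$$
On the other hand, $H_\tau\le2ND_+-\kappa q(D)\le CN^2$, and $H_\tau\le0$ if the process is killed. Hence it is not killed with probability at least $c/N$.

### B.4 From survival to regret

If the process is not killed, then $p_1\le1/2$ through round $\tau$. If also $\tau<T$, then $x_G\ge\zeta$ and $x_1\ge g/4$ at $\tau$.

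Let $S=G\cup\{1\}$. As long as every $x_i$ with $i\in S$ keeps half its value at $\tau$, equation (2) gives
$$Z\ge c\,\zeta^{(K-3)/2}\ge cT^{15/14},$$
where we used $K\ge8$. During this time each arm in $S$ is sampled with probability at most $C/Z$ per round. When it is not sampled, its coordinate moves by at most $C/Z$. So with conditional probability $1-o(1)$, no arm in $S$ is sampled again, these coordinates move by $o(1)$ in total, and $p_1\le1/2$ through round $T$.

Every nonzero gap is at least $\delta$. Consequently
$$R_T\ge\frac{c\,\delta T}{N}=cL^{-5}e^{-2L^{7/8}}\,T^{1-6/(K-1)},$$
which proves Theorem 2. ∎

## C The signed scalar rule

Until Section C.5, all constants depend only on $K$. Put $s=\|P\mu\|$. The case $s=0$ is trivial, so assume $s>0$. Let $n=P\mu/s$ and $\Pi=P-nn^\top$. Thus $\Pi$ projects orthogonally to $\mathbf 1$ and $\mu$.

The range of $\mu$ lies between $2s/\sqrt K$ and $\sqrt2\,s$. Since $\min_ix_i\le1$,
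$$\|x\|\le\sqrt K\,(1+\sqrt2\,\|Px\|). \tag{9}$$
The procedures use a stored estimate $\hat\mu$, with $\hat s=\|P\hat\mu\|$ and $\hat n=P\hat\mu/\hat s$. They are analyzed under the assumption
$$\|\hat\mu-\mu\|\le s/(8K). \tag{10}$$
This implies $\hat s\in[s/2,2s]$ and $\|\hat n-n\|\le1/(4K)$. We analyze them without a time limit, since truncation at $T$ only reduces regret.

### C.1 Glides

A glide with precision $h\le1/2$ uses
$$b=0,\qquad \eta=\pm\min\{v,\ h/\|x\|\}.$$
Along a sequence of glides started at $x^0$, let $A_t$ be the sum of $\eta/Z$ and let $S_t$ be the sum of $|\eta|/Z$. The rule can compute both. Pauses with $\eta=0$ are allowed.

**Lemma C.1.** *Each glide changes each $x_i$ by at most $2h$. Moreover,*
$$x_t=x^0-A_t\mu+c_t\mathbf 1+E_t$$
*for scalars $c_t$ and errors $E_t$ such that, for all $\bar S\ge1$ and $\xi\in(0,1]$,*
$$\mathbb P\Big(\max_{t:\,S_t\le\bar S}\|E_t\|>\xi\Big)\le2K\exp\big(-c\,\xi^2/(h\bar S)\big).$$

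*Proof.* Write $\Delta x_i=x_i(e^{-w}-1)$ with $w=\eta Y(\mathbf 1\{I=i\}-p_i)$. Then $|w|\le|\eta|\le1/2$, $\mathbb E_tw^2\le\eta^2p_i$ and $x_i|\eta|\le h$. The inequalities $|e^{-w}-1|\le2|w|$ and $|e^{-w}-1+w|\le w^2$ give
$$|\Delta x_i|\le2h,\qquad \Big|\mathbb E_t\Delta x_i+\frac\eta Z(\mu_i-J)\Big|\le\frac{h|\eta|}Z,\qquad \mathbb E_t(\Delta x_i)^2\le\frac{4h|\eta|}Z .$$
Let $c_t$ be the sum of $\eta J/Z$. While $S_t\le\bar S$, each coordinate of $E_t$ is a term of size at most $h\bar S$ plus a martingale. The martingale has increments at most $4h$ and predictable variance at most $4h\bar S$.

Freedman's inequality bounds the probability that it ever exceeds $y$ in absolute value by $2\exp(-y^2/(8h\bar S+8hy/3))$. Take $y=\xi/(2\sqrt K)$. This proves the lemma if $h\bar S\le y$. Otherwise the stated bound exceeds one for small $c$. ∎

### C.2 A kick reduces the conserved component

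Set $c_0=1/(18K^2)$ and $k=4K+3$. Define the norm
$$N(x)=\max\{\|\Pi x\|,\ c_0\|x\|/2\}\le\|x\| .$$
Call a state $y$ *primed* if $q:=\max_ip_i\le0.9$ and
$$(\Pi y)_i\le-c_0\|y\|\qquad\text{for every }i\text{ with }p_i\ge q/4 .$$
At a primed state, $N(y)=\|\Pi y\|\ge c_0\|y\|$.

**Lemma C.2.** *There is $a=a_K=O(K^2\log K)$ such that a kick from a primed state $y$ with sufficiently large $\|y\|$ satisfies*
$$\mathbb E_tN(y')^k\le N(y)^k-cN(y)^{k-K}.$$

*Proof.* The coefficient $f$ lies in $[a,2a]$. Define $d_i=y_i(e^{fp_i}-1)$ for $i\ne I$, and $d_I=0$. Then
$$\|y'-(y+d)\|\le y_I,\qquad 0\le d_i\le2ae^{2ap_i}/Z .$$
Put $\nu=N(y)$ and $w=\Pi y/\nu$. Since $\|d\|\le C/Z$, for large $\|y\|$ we have
$$N(y+d)=\|\Pi(y+d)\|\le\nu+w^\top d+\frac{\|d\|^2}{2\nu}\le\nu+w^\top d+\frac1Z .$$
Arms with $p_i\ge q/4$ have $w_i\le-c_0$. Each other arm contributes at most $2ae^{aq/2}/Z$ to $w^\top d$. The leader $j$ has $y_j\ge1/Z$, so $d_j\ge(e^{aq}-1)/Z$ when $I\ne j$. Therefore $N(y')\le\nu+\beta/Z+y_I$, where
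$$\beta=2aKe^{aq/2}+1-c_0(e^{aq}-1)\mathbf 1\{I\ne j\}.$$
Here $|\beta|\le C$ and $y_I\le\nu/c_0$. For large $\nu$, it follows that
$$N(y')^k\le\nu^k+k\nu^{k-1}(\beta+1)/Z+k(3\nu/c_0)^{k-1}y_I .$$
Now $\mathbb E_ty_I=K/Z$, and $I\ne j$ with probability at least $1/10$. Hence
$$\mathbb E_tN(y')^k\le\nu^k+\frac{k\nu^{k-1}}Z\Big[2aKe^{aq/2}+2+K(3/c_0)^{k-1}-\frac{c_0}{10}(e^{aq}-1)\Big].$$
Since $q\ge1/K$, the bracket is at most $-1$ when $a$ is a sufficiently large absolute multiple of $K^2\log K$. Finally, (2) gives $Z\le C\nu^{K-1}$. ∎

### C.3 Reset and placement

A *reset* runs the following cycles and stops as soon as $\|x\|\le M$, where $M$ is a large constant. A cycle starting at $x^0$, with $\rho=\|x^0\|$, uses precision $h=\hat s\rho^{-2K-2}$.

1. Glide with the sign of $\hat n^\top x^0$ until $|\hat n^\top x|\le1$. Call this state $x^1$ and its leader $j$.
2. If $p_j>0.9$, choose an arm $i$ maximizing $|\hat\mu_i-\hat\mu_j|$. Glide with the sign of $\hat\mu_i-\hat\mu_j$ until $p_j\le0.9$.
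3. Make one kick.

The cycle is abandoned if $\|x\|>C_2\rho$, or if the next glide would make $S_t$ exceed $\bar S=C_1\rho/\hat s$. The constants $C_1,C_2$ are fixed before $M$.

**Lemma C.3.** *Under (10), a reset from $x$ has expected duration at most $C\|x\|^k\big(s^{-2}+(sv)^{-1}\big)$.*

*Proof.* Apply Lemma C.1 to one cycle with $\xi=\rho^{-K}$. The errors stay below $\xi$ except with probability $Ce^{-c\rho}$. Work first on this event, and suppose the reset does not stop during the glides.

*First leg.* One glide changes $\hat n^\top x$ by less than 1, so its sign is constant until the leg ends. Since $\hat n^\top\mu\ge s/2$, we have $s|A_t|\le2\rho+1$ throughout. By (9), $\|x_t\|\le C\rho$.

At the end of the leg, $|n^\top x^1|\le1+\|x^1\|/(4K)$. The average coordinate of $x^1$ is at least $\|x^1\|/K$. Every arm $l$ with $x_l^1\le4$ therefore satisfies
$$(\Pi x^1)_l\le5-\frac{3\|x^1\|}{4K}\le-\frac{\|x^1\|}{2K}. \tag{11}$$
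An arm with $p_l\ge q/4$ has $x_l^1\le4$. So $x^1$ is primed if $p_j\le0.9$.

*Second leg.* Otherwise, (10) shows that $\mu_i-\mu_j$ has the chosen sign and absolute value at least $s/(2\sqrt K)$. The difference $x_i-x_j$ starts below $\|x^1\|$ and is positive while $p_j>0.9$. By Lemma C.1, $A_t$ therefore changes by at most $3\sqrt K\|x^1\|/s$ on this leg. Equation (9) then gives $\|x_t\|\le6K\|x^1\|$.

At the final state $y$ we have $p_j\in[0.85,0.9]$, because the last step is small. Every other arm has probability below $p_j/4$. By (11),
$$(\Pi y)_j\le-\frac{\|x^1\|}{2K}+2\xi\le-c_0\|y\| ,$$
so $y$ is primed. These bounds also show that the cycle is not abandoned, for suitable $C_1,C_2$.

*Drift.* In both cases the kick starts from a primed state with $N(y)\le N(x^0)+\xi$. The function $\nu^k-c\nu^{k-K}$ is increasing for large $\nu$. On the exceptional event, the cycle ends with $\|x\|\le C\rho$. Put $\Phi(x)=N(x)^k\mathbf 1\{\|x\|>M\}$. Lemma C.2 gives
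$$\mathbb E\,\Phi(\text{end})\le\Phi(x^0)+C\rho^{k-K-1}-c\rho^{k-K}+C\rho^ke^{-c\rho}\le\Phi(x^0)-c'\rho^{3K+3}$$
for $M$ large.

*Duration.* By (2), each glide increases $S_t$ by at least $c\rho^{1-K}\min\{v,h/\rho\}$. A cycle thus lasts at most $C\rho^{3K+3}(s^{-2}+(sv)^{-1})$ rounds. Summing the drift inequality over cycles proves the lemma. ∎

To *place* arm $i$, first reset. Then make at most $N_1=\lceil K\log M+\log(2K)\rceil$ kicks, stopping as soon as $p_i\ge2/3$. If this fails, start again.

While $p_i<2/3$, a kick that samples $i$ raises every $\theta_i-\theta_l$, $l\ne i$, by at least $a/3\ge1$. Each attempt therefore succeeds with probability at least $c$. It ends with $\|x\|\le M_1:=Me^{2aN_1}$. Every round costs at most $\sqrt2\,s$, so placement from $x$ has expected regret at most
$$C\|x\|^k(1/s+1/v). \tag{12}$$
Its final state satisfies
$$\|x\|\le M_1,\qquad x_j-x_i\ge x_j/2\ge\gamma:=M_1^{1-K}/2\quad(j\ne i). \tag{13}$$

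### C.4 Excursions

An excursion with parameters $(i,\varepsilon,n')$ uses precision $h=\gamma_1\sqrt{\varepsilon\hat s}/L$, where $\gamma_1$ is a small constant.

1. Glide forward until $\|x\|Z\ge\hat s/\varepsilon$.
2. Keep $\eta=0$ until arm $i$ has $n'$ pulls in total.
3. Glide backward until $A_t\le0$.

**Lemma C.4.** *Assume (10), (13), $\varepsilon\le1$, $\Delta_i\le8\varepsilon$ and $s\ge\Lambda\varepsilon$, with $\Lambda$ large. There is a failure time, finite with probability at most $2KT^{-3}$, such that the expected regret before it is at most*
$$C\big(L/\varepsilon+\varepsilon n'+v^{-1}\log(2/\varepsilon)\big).$$
*Without failure, the excursion ends with $\|x\|\le C$.*

*Proof.* Let $A_*=C_3(s\varepsilon)^{-1/2}\ge1$. We choose $C_3$, then $\Lambda$, then $\gamma_1$. Failure means that $\|E_t\|>\gamma/10$ at a time with $S_t\le3A_*$. Since $hA_*\le2C_3\gamma_1/L$, Lemma C.1 gives the probability bound for small $\gamma_1$.

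Put $d_j=(\mu_i-\mu_j)_+$. For large $\Lambda$ we have
$$s/\sqrt K\le\max_jd_j\le\sqrt2\,s,\qquad 8\varepsilon A_*\le8C_3/\sqrt\Lambda\le\gamma/6 .$$
Also $h\le\gamma/6$. Before failure, and while $-h\le A\le A_*$, Lemma C.1 and (13) give
$$\gamma/2+d_jA_+\le x_j-x_i\le M_1+1+d_jA_+\qquad(j\ne i).$$
Thus $i$ remains the leader and $x_i\le1$. Using (2), we obtain
$$x_j\asymp1+d_jA_+\ \ (j\ne i),\qquad \|x\|\asymp1+sA_+,\qquad Z\asymp\prod_{j\ne i}(1+d_jA_+). \tag{14}$$
The implied constants do not depend on $C_3$, $\Lambda$ or $\gamma_1$.

In particular, $\|x\|Z\ge c(sA_+)^2$. For large $C_3$, the forward leg ends with $A\le A_*$. The backward leg then ends with $A\in[-h,0]$ and $S\le3A_*$. Hence (14) holds throughout, and the final state is bounded.

One glide changes $\|x\|Z$ by a bounded factor, so $\|x\|Z\asymp s/\varepsilon$ during the pause. The expressions in (14) increase with $A$, so $\|x\|Z\le Cs/\varepsilon$ on both legs. Consequently, in every round,
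$$r_t\le8\varepsilon+\sum_j\frac{d_j}{x_jZ}\le8\varepsilon+\frac{Cs}{\|x\|Z}\le\frac{C's}{\|x\|Z}.$$
During the pause this is $O(\varepsilon)$, and $p_i\ge1/K$. The pause therefore costs at most $C\varepsilon n'$ in expectation.

A glide advances $S$ by $\Delta S=\min\{v,h/\|x\|\}/Z$. Hence
$$r_t\le C\,\Delta S\,\Big(\frac{s}{v(1+sA_+)}+\frac sh\Big).$$
Summing along the two monotone legs gives
$$C\Big(\frac{\log(2+sA_*)}v+\frac{sA_*}h\Big)\le C\Big(\frac{\log(2/\varepsilon)}v+\frac L\varepsilon\Big).\qquad∎$$

### C.5 Proof of Theorem 3

All controls are chosen before the action. Glides have $|\eta|\le v\le u$ and $b=0$. Kicks have $\eta=a_K/B\le u$ and $b=-B$. So the rule obeys (1).

Phase $\ell+1$ is entered only if $n_\ell\le T$. There are thus $O(L)$ phases, and their values $1/\varepsilon_\ell$ sum to $O(\sqrt{T/L})$. By Hoeffding's inequality, an estimate $\hat\mu_i^\ell$ has error greater than $\varepsilon_\ell$ with probability at most $2T^{-4}$.

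Stop the accounting at the first inaccurate estimate or failed excursion, and charge $T$ if either occurs. We bound the conditional expected cost of each phase given that no such event has occurred before it.

A waiting phase $\ell$ is entered only when $s\le C\varepsilon_\ell$. The policy is still the initial one, so the phase lasts $O(n_\ell)$ rounds in expectation. It costs $O(L/\varepsilon_\ell)$.

Take $\Lambda\ge8K^{3/2}$. When waiting ends, $s\ge\Lambda\varepsilon_{\ell_0}$ and $\|\hat\mu-\mu\|\le\sqrt K\,\varepsilon_{\ell_0}$, so (10) holds. The best arm is never discarded, and every arm active in phase $\ell$ has $\Delta_i\le4\varepsilon_{\ell-1}=8\varepsilon_\ell$. Each placement starts from the initial state or from the bounded end state of an excursion. By (12) and Lemma C.4, phase $\ell$ costs at most $C(L/\varepsilon_\ell+\ell/v)$.

The total probability of an inaccurate estimate or a failed excursion is $O(LT^{-3})$, so the extra charge contributes $O(1)$. Summing over phases gives $R_T\le C(\sqrt{TL}+L^2/v)$. ∎
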